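# The Exact Gain Range for Consensus With Relative-State-Dependent Noises Over Time-Varying Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies first-order agents that measure their neighbors through independent white noises, with intensity at most $\bar\sigma$ times the relative distance. The network is a deterministic time-varying digraph with weights in $[0,1]$ and need not be balanced. We prove that a constant gain matrix $K$ gives mean square (m.s.) consensus on all uniformly rooted networks, of every size and for all such intensities, if and only if $K=kI$ with $0<k\bar\sigma^2\le1$. For these gains, m.s. consensus holds on a network exactly when noise-free consensus does, and we bound the convergence rate and the steady-state error. Among scalar gains, the same range is exact for almost sure (a.s.) consensus on all uniformly rooted networks. We also find how fast the mixing windows of a network may grow before a.s. consensus can fail.

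**Index Terms:** Multi-agent system; Distributed consensus; Multiplicative noise; Time-varying digraph; Small consensus gain theorem.

## I. INTRODUCTION

Noise on the links of a network limits the gain that a consensus protocol can use. Additive noises are usually handled by a vanishing gain [1], [2]. Fading channels produce noises that scale with the relative states [3], and then a constant gain can work. For this case, Li, Wu and Zhang [4] proved a small consensus gain theorem. On a fixed connected undirected graph with $N$ agents and noise growth rate $\bar\sigma$, a gain $k$ with $0<k\bar\sigma^2<N/(N-1)$ gives m.s. and a.s. consensus. They also gave a sufficient condition for matrix gains. Ni and Li [5] obtained the same constant for scalar agents on switching balanced digraphs. For a fixed digraph with a spanning tree, they gave a gain bound that depends on a Lyapunov matrix of the graph.

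Later work added additive noises under fixed and periodically connected topologies [6], time-delays [7], and random graphs in discrete time [8]. Recently, Niu and Wu [9] treated time-varying matrix-weighted networks with vanishing gains. Hou, Zong and He [10] designed adaptive gains on fixed digraphs when the noise enters the agent dynamics. To our knowledge, it has not been determined which constant gains work on all unbalanced switching networks. The usual Lyapunov function, the squared distance from the average, can increase on such networks even without noise.

In this note, we determine these gains for deterministic networks with weights in $[0,1]$ and independent link noises. The results are as follows.

1. If $0<k\bar\sigma^2\le1$, the noisy protocol with gain $k$ reaches m.s. consensus if and only if the noise-free protocol with that gain reaches consensus. No balance, dwell time or uniform connectivity is needed. For $k\bar\sigma^2<1$, we compare the two convergence rates with a constant independent of $N$. The scalar-gain theorems of [4] and [5] with the constant $N/(N-1)$ are included (Theorem 3.1).
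2. No other constant gain matrix gives m.s. consensus on all uniformly rooted networks. A larger scalar gain fails on a periodic network of three agents. A non-scalar gain fails on some periodic network, however small $\bar\sigma>0$ is (Theorem 3.2).
3. If $k\bar\sigma^2>1$, linear noises make large complete graphs diverge almost surely. So the bound cannot be relaxed for a.s. consensus either (Theorem 4.1).
4. Let $0<k\bar\sigma^2\le1$, and let the noise-free system contract by a fixed factor on each window $[t_{m-1},t_m]$, of length at least one. Then a.s. consensus is guaranteed exactly when $\log t_m=o(m)$ (Theorems 3.1 and 4.2).

Several tools come from earlier work. The variance weighted by an absolute probability vector is the comparison function of Touri and Nedić [11]. Our error bound has the form found by Frasca and Hendrickx [12] for randomized averaging. The endpoint $k\bar\sigma^2=1$ is handled by a comparison modeled on the duality between the voter model and coalescing walks [13]. The construction for matrix gains uses de Casteljau's scheme for Bernstein polynomials, in the spirit of Bernoulli factories [14].

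We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\mathbb E$ for expectation. For a row-stochastic matrix $P$, the Dobrushin coefficient is
$$\tau(P)=1-\min_{i,j}\sum_l\min\{P_{il},P_{jl}\}.$$
It is submultiplicative and satisfies $\operatorname{osc}(Pz)\le\tau(P)\operatorname{osc}(z)$, where $\operatorname{osc}(z)=\max_i z_i-\min_i z_i$. For a probability vector $\mu$ and $x=(x_1,\dots,x_N)$, put
$$\bar x_\mu=\sum_i\mu_ix_i,\qquad V_\mu(x)=\sum_i\mu_i\|x_i-\bar x_\mu\|^2=\frac12\sum_{i,j}\mu_i\mu_j\|x_i-x_j\|^2 .$$

## II. PROBLEM FORMULATION

There are $N\ge2$ agents with dynamics $\dot x_i=u_i\in\mathbb R^n$. Agent $i$ measures agent $j$ as $y_{ji}=x_j+f_{ji}(x_j-x_i)\xi_{ji}$, where $\xi_{ji}$ is a white noise. It applies the protocol $u_i=K\sum_ja_{ij}(t)(y_{ji}-x_i)$ with a constant $K\in\mathbb R^{n\times n}$. The closed loop is the Itô equation
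$$dx_i=K\sum_{j=1}^Na_{ij}(t)\big[(x_j-x_i)\,dt+f_{ji}(x_j-x_i)\,dw_{ji}\big],\tag{1}$$
with deterministic $x(0)$. We say that $i$ *listens to* $j$ when $a_{ij}>0$. The adjacency matrix is $\mathcal A(t)=[a_{ij}(t)]$, and the Laplacian is $\mathcal L(t)=\operatorname{diag}(\mathcal A(t)\mathbf 1)-\mathcal A(t)$. Fix $\bar\sigma>0$.

**Assumption 2.1.** Each $f_{ji}:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz, and $\|f_{ji}(x)\|\le\bar\sigma\|x\|$ for all $x$.

**Assumption 2.2.** The $w_{ji}$ are independent standard Brownian motions.

**Assumption 2.3.** The weights $a_{ij}:[0,\infty)\to[0,1]$ are deterministic and measurable, and $a_{ii}=0$.

Under these assumptions, (1) has a unique solution, whose moments are bounded on bounded intervals. The Lipschitz condition is used only for this purpose. We say that *m.s. (a.s.) consensus* holds if, for every $x(0)$, all $x_i(t)$ converge in mean square (almost surely) to one random vector $x^*$.

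For $K=kI_n$ with $k>0$, put
$$g=k\bar\sigma^2,$$
and let $\Phi(t,s)$ be the transition matrix of $\dot z=-k\mathcal L(t)z$. It is row-stochastic and invertible, with a positive diagonal.

The network is *ergodic* (for the gain $k$) if $\Phi(t,0)$ tends to a matrix with equal rows. This says that the noise-free protocol reaches consensus. Since $\Phi(t,s)=\Phi(t,0)\Phi(s,0)^{-1}$, there are then probability vectors $\pi(s)$ with
$$\lim_{t\to\infty}\Phi(t,s)=\mathbf 1\pi(s)^T,\qquad \dot\pi^T=k\pi^T\mathcal L .$$
Put $\underline\pi=\inf_{i,t}\pi_i(t)$ and $\bar\pi=\sup_{i,t}\pi_i(t)$. If an ergodic network is *balanced*, that is, $\mathbf 1^T\mathcal L(t)\equiv0$, then $\underline\pi=\bar\pi=1/N$. In general $\underline\pi$ may be zero.

The network is *uniformly rooted* if there are $T,\epsilon>0$ such that, for every $t$, the arcs $j\to i$ with $\int_t^{t+T}a_{ij}\ge\epsilon$ contain a directed spanning tree. Such a network is ergodic for every $k>0$ (see [15] and Lemma A.3).

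We ask two questions. (i) Which gains can be chosen without knowing the network? (ii) How much speed and accuracy does the noise cost for these gains?

## III. MEAN SQUARE AND ALMOST SURE CONSENSUS

Let $\delta_i=x_i-\frac1N\sum_jx_j$ and $\delta=(\delta_1,\dots,\delta_N)$. We measure disagreement by
$$D_{ij}(t)=\mathbb E\|x_i(t)-x_j(t)\|^2,\qquad \Delta(t)=\max_{i,j}D_{ij}(t),\qquad R(t)=\max_\mu\mathbb EV_\mu(x(t)),$$
where $\mu$ runs over probability vectors. Note that $\Delta/4\le R\le\Delta/2$. Proofs not given in the text are in the Appendix.

**Theorem 3.1.** Suppose that Assumptions 2.1–2.3 hold and $K=kI_n$ with $k>0$. Ergodicity is necessary for m.s. consensus. Conversely, suppose that the network is ergodic and
$$g\le1\qquad\text{or}\qquad g(1-\underline\pi)<1.\tag{2}$$
Then the following statements hold.

(i) M.s. consensus holds, $\mathbb Ex^*=\sum_i\pi_i(0)x_i(0)$, and
$$\mathbb E\|x^*-\mathbb Ex^*\|^2\le\frac{gp}{1-g+gp}\,V_{\pi(0)}(x(0)),\tag{3}$$
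where $p=\bar\pi$ if $g\le1$ and $p=\underline\pi$ if $g>1$.

(ii) If $g\le1$, then for all $s\le t$, with $\tau=\tau(\Phi(t,s))$,
$$R(t)\le\big[1-(1-g)(1-\tau)\big]R(s),\tag{4}$$
$$\Delta(t)\le\Big[1-\frac{(1-\tau)^2}{N}\Big]\Delta(s).\tag{5}$$

(iii) A.s. consensus holds if $\underline\pi>0$. It also holds if $g\le1$ and there are times $0=t_0<t_1<\cdots\to\infty$ with
$$\sup_m\tau(\Phi(t_m,t_{m-1}))<1\tag{6}$$
and $\log t_m=o(m)$.

**Remark 1.** For balanced networks, (2) reads $g<N/(N-1)$, and (3) becomes
$$\mathbb E\Big\|x^*-\frac1N\sum_jx_j(0)\Big\|^2\le\frac{g\,\|\delta(0)\|^2}{N\,[N-(N-1)g]}.\tag{7}$$
Thus Theorem 3.1 contains the small consensus gain theorem [4, Theorem 3.2] and the balanced switching result [5, Theorem 4.1]. The error bound derived in the proof of [4, Theorem 3.1] is larger than (7) by the factor $\lambda_N(\mathcal L)/\lambda_2(\mathcal L)$, the ratio of the extreme nonzero Laplacian eigenvalues. For any ergodic network and $g\le1$, the coefficient in (3) is at most $g$.

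**Remark 2.** Suppose that the noise-free system removes a fraction $1-\tau$ of the disagreement over some interval. By (4), the noisy system removes at least the fraction $(1-g)(1-\tau)$ of $R$, whatever the size of the network. At $g=1$ this estimate gives no decay, and (5) takes over. If $g=1$, $f_{ji}(x)=\bar\sigma x$ and the weights are $0$ or $1$, the $D_{ij}$ obey the same equations as the disagreement probabilities of the voter model.

**Theorem 3.2 (Exact small consensus gain theorem).** Let $\bar\sigma>0$ and $K\in\mathbb R^{n\times n}$. Under Assumptions 2.2 and 2.3, the following are equivalent.

(a) $K=kI_n$ with $0<k\bar\sigma^2\le1$.

(b) For every $N$, every uniformly rooted network and all intensities satisfying Assumption 2.1, m.s. and a.s. consensus hold, and $\delta(t)$ decays exponentially in both senses.

(c) For every $N$, every periodic, piecewise constant, uniformly rooted network with $0$–$1$ weights and all intensities satisfying Assumption 2.1, m.s. consensus holds.

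If $K=kI_n$ and $k\bar\sigma^2>1$, then (c) fails for each $N\ge3$, with $f_{ji}(x)=\sigma x$ on all links for some $\sigma\le\bar\sigma$.

**Remark 3.** The constant $N/(N-1)$ therefore does not survive unbalanced switching once $N\ge3$. The reason is that, for $g>1$, the second moment of a listener's error decays more slowly than its mean. A listener can then end up farther from a third agent, in mean square, than the agent it listens to. Switching repeats this gain. In our counterexamples for non-scalar $K$, the number of agents depends on $K$ and $\bar\sigma$, and at most two links are noisy.

**Remark 4.** Non-scalar gains do work on a fixed connected undirected graph with $0$–$1$ weights [4, Theorem 3.1]. There the exact condition follows from a stability-radius computation in the style of [16]. M.s. consensus holds for all intensities in Assumption 2.1 if and only if $-K$ is Hurwitz and
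$$\kappa:=2\tfrac{N-1}{N}\bar\sigma^2\|K^TPK\|<1,\qquad\text{where }K^TP+PK=I_n .$$
Indeed, taking $f_{ji}=0$ shows that $-K$ must be Hurwitz. By Itô's formula, the drift of $\sum_i\delta_i^TP\delta_i$ is at most $-(1-\kappa)\delta^T(\mathcal L\otimes I_n)\delta$. Equality holds for $f_{ji}(x)=\bar\sigma\|x\|v$, with $v$ a top unit eigenvector of $K^TPK$, so $\kappa<1$ is necessary. If $\kappa<1$, then $\mathbb E\|\delta\|^2$ decays exponentially, and the average is an $L^2$-bounded martingale.

## IV. LINEAR NOISE INTENSITY FUNCTION

In this section $f_{ji}(x)=\bar\sigma x$ on every link and $K=kI_n$ with $k>0$. This simplest intensity already shows that several parts of Theorem 3.1 are sharp.

**Corollary 4.1.** Suppose that Assumptions 2.2 and 2.3 hold and the network is balanced with $0$–$1$ weights. Then m.s. consensus holds if and only if the network is ergodic and $g<N/(N-1)$. In that case (7) is an equality.

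**Proof:** Apply Lemma A.1 with $\mu=\mathbf 1/N$, noting that $q_i=ge_i$. With $I(t)=\int_0^t\sum_i\mathbb Ee_i$, we get
$$\mathbb E\|\delta(t)\|^2=\|\delta(0)\|^2-\Big(1-\frac{N-1}Ng\Big)I(t),\qquad \mathbb E\|\bar x_\mu(t)-\bar x_\mu(0)\|^2=\frac{g}{N^2}I(t).$$
The first identity rules out $g\ge N/(N-1)$. The rest follows from Theorem 3.1 on letting $t\to\infty$. ∎

For two agents, a.s. consensus holds for every positive gain [4]. The next theorem shows that this advantage disappears in large networks.

**Theorem 4.1.** Let $g>1$ and $\varepsilon>0$. Consider the fixed complete graph with unit weights. Suppose either that Assumption 2.2 holds, or that $w_{ji}=w_{ij}$ and these Brownian motions are independent over unordered pairs. There is $N_0=N_0(g,\varepsilon)$ such that, for $N\ge N_0$ and $\delta(0)\ne0$,
$$\liminf_{t\to\infty}\frac{\log\|\delta(t)\|}{t}\ge kN(g-1-\varepsilon)\quad\text{a.s.}$$

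**Remark 5.** By Theorems 3.2 and 4.1, a scalar gain gives a.s. consensus on all uniformly rooted networks of all sizes, for all intensities in Assumption 2.1, if and only if $0<k\bar\sigma^2\le1$. (Gains $k\le0$ fail without noise.)

**Remark 6.** Corollary 4.2 of [4] states that, for symmetric noises $w_{ji}=w_{ij}$, every positive gain gives a.s. consensus on a connected graph. Theorem 4.1 shows that this does not hold in general. The exponential solution formula behind that corollary, [4, Lemma A.5], requires the coefficient matrices to commute. The small consensus gain theorem of [4] is not affected.

Finally, the growth condition in Theorem 3.1(iii) is exact.

**Theorem 4.2.** Let $0<g\le1$ and let Assumption 2.2 hold. Let $t_0=0$ and $t_m-t_{m-1}\ge1$, and suppose that $\limsup_m(\log t_m)/m>0$. Then there is a network of three agents with $0$–$1$ weights that satisfies (6), and hence reaches m.s. consensus, but for which $\limsup_{t\to\infty}\|\delta(t)\|=\infty$ a.s. for some initial state.

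**Remark 7.** On fixed graphs, the exponential m.s. consensus of [4] implies a.s. consensus. On unbalanced switching networks, m.s. consensus need not imply a.s. consensus, however small the noise is.

## V. CONCLUDING REMARKS

For deterministic networks with weights in $[0,1]$ and independent link noises, the constant gains that give m.s. consensus on all uniformly rooted networks are exactly $kI_n$ with $0<k\bar\sigma^2\le1$. These gains give m.s. consensus whenever the noise-free protocol converges. They are also the only scalar gains that give a.s. consensus on all uniformly rooted networks. We have not classified non-scalar gains for a.s. consensus. State-dependent topologies, time-delays and the exact gain range for higher moments also remain to be studied.

## APPENDIX

For $K=kI_n$, write (1) as $dx_i=k\sum_ja_{ij}(x_j-x_i)\,dt+dM_i$. The martingales $M_i$ are mutually orthogonal. Put
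$$e_i=k\sum_ja_{ij}\|x_j-x_i\|^2,\qquad q_i=k^2\sum_ja_{ij}^2\|f_{ji}(x_j-x_i)\|^2 .$$
Then $q_i$ is the rate of the total quadratic variation of $M_i$, and $q_i\le ge_i$ because $a_{ij}^2\le a_{ij}$.

**Lemma A.1.** Let $\mu(t)$ be probability vectors with $\dot\mu^T=k\mu^T\mathcal L$ on an interval. Then $d\bar x_\mu=\sum_i\mu_i\,dM_i$, and for a martingale $M$,
$$dV_\mu(x)=-\sum_i\mu_i\big[e_i-(1-\mu_i)q_i\big]dt+dM .$$

**Proof:** The drift of $\bar x_\mu$ cancels by the equation for $\mu$. Hence $\|\bar x_\mu\|^2$ has drift $\sum_i\mu_i^2q_i$. Also,
$$d\|x_i\|^2=\Big[k\sum_ja_{ij}(\|x_j\|^2-\|x_i\|^2)-e_i+q_i\Big]dt+2x_i^TdM_i .$$
In $d\sum_i\mu_i\|x_i\|^2$, the first term in the bracket cancels against $\dot\mu$. Now use $V_\mu(x)=\sum_i\mu_i\|x_i\|^2-\|\bar x_\mu\|^2$. ∎

The next lemma is a case of a result in [17]. We include its short proof.

**Lemma A.2.** Let $P$ be row-stochastic with a positive diagonal, let $\mu$ be a probability vector, and let $\nu=P^T\mu$. Then $V_\mu(Pz)\le\tau(P)V_\nu(z)$, where $(Pz)_i=\sum_jP_{ij}z_j$.

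**Proof:** We may take the $z_j$ scalar, $\nu^Tz=0$ and, by continuity, $\mu>0$. The matrix $P^*=\operatorname{diag}(\nu)^{-1}P^T\operatorname{diag}(\mu)$ is stochastic, and $P^*P$ is self-adjoint in $\ell^2(\nu)$. Its eigenvectors orthogonal to $\mathbf 1$ are nonconstant, so their eigenvalues are at most $\tau(P^*P)\le\tau(P)$. Finally, $V_\mu(Pz)=\langle z,P^*Pz\rangle_\nu$. ∎

**Lemma A.3.** For a uniformly rooted network and $k>0$, $\sup_t\tau(\Phi(t+N^2T,t))<1$.

**Proof:** Since $NI-\mathcal L\ge\mathcal A\ge0$ entrywise,
$$\Phi(t+T,t)\ge e^{-kNT}\Big(I+k\int_t^{t+T}\mathcal A\Big).$$
So the diagonal entries and the entries of the spanning tree are at least $\eta=\min\{1,k\epsilon\}e^{-kNT}$. Among $N^2$ consecutive windows, some node $l$ is the root at least $N$ times. The sets $\{i:\Phi_{il}(t+jT,t)\ge\eta^j\}$ increase with $j$. Until they contain all nodes, they increase strictly at each window with root $l$. Thus $\tau(\Phi(t+N^2T,t))\le1-\eta^{N^2}$. ∎

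**Proof of Theorem 3.1:** We have $\mathbb Ex(t)=\Phi(t,0)x(0)$, so m.s. consensus implies ergodicity. We prove (ii) first.

*Proof of (5).* Use the identity
$$2(x_i-x_j)^T(x_l-x_i)=\|x_l-x_j\|^2-\|x_i-x_j\|^2-\|x_l-x_i\|^2 .$$
For $D=[D_{ij}]$ and almost every time, Itô's formula gives
$$(\dot D+k\mathcal LD+kD\mathcal L^T)_{ij}=\begin{cases}\mathbb E(q_i-e_i)+\mathbb E(q_j-e_j),&i\ne j,\\-2\mathbb Ee_i,&i=j.\end{cases}$$
All these entries are nonpositive when $g\le1$. Since $\partial_r\Phi(t,r)=k\Phi(t,r)\mathcal L(r)$ and $\Phi\ge0$, the matrix $\Phi(t,r)D(r)\Phi(t,r)^T$ is entrywise nonincreasing in $r$. The diagonal of $D(s)$ is zero, so with $\Phi=\Phi(t,s)$,
$$D_{ij}(t)\le\sum_{l\ne l'}\Phi_{il}\Phi_{jl'}D_{ll'}(s)\le\Big(1-\sum_l\Phi_{il}\Phi_{jl}\Big)\Delta(s).$$
By the Cauchy–Schwarz inequality, $\sum_l\Phi_{il}\Phi_{jl}\ge\sum_l\min\{\Phi_{il},\Phi_{jl}\}^2\ge(1-\tau)^2/N$. This proves (5). In particular, $\Delta$ is nonincreasing.

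*Proof of (4).* Fix a probability vector $\mu$. For $r\in[s,t]$ put $\mu(r)=\Phi(t,r)^T\mu$ and $v(r)=\mathbb EV_{\mu(r)}(x(r))$. Let
$$J=\int_s^t\sum_l\mu_l(r)(1-\mu_l(r))\,\mathbb Eq_l\,dr .$$
Lemma A.1 and $q_l\le ge_l$ give $v(s)-v(t)\ge J/g-J$, that is,
$$(1-g)J\le g\,[v(s)-v(t)].\tag{A.1}$$
By variation of constants,
$$x_i(t)=\sum_l\Phi_{il}(t,s)x_l(s)+\sum_l\int_s^t\Phi_{il}(t,r)\,dM_l(r).\tag{A.2}$$
Column $l$ of $\Phi(t,r)$ has entries in $[0,1]$ and $\mu$-mean $\mu_l(r)$. Its $\mu$-variance is therefore at most $\mu_l(r)(1-\mu_l(r))$. The Itô isometry and Lemma A.2 yield
$$v(t)\le\mathbb EV_\mu(\Phi(t,s)x(s))+J\le\tau v(s)+J .$$
Multiply by $1-g$ and use (A.1). This gives $v(t)\le[g+(1-g)\tau]v(s)$. Since $v(s)\le R(s)$, maximizing over $\mu$ proves (4).

*Proof of (i).* Apply Lemma A.1 with $\mu=\pi$. Under (2), the numbers $c_i=1-g+g\pi_i$ are nonnegative. The drift of $V_\pi(x)$ is at most $-\sum_i\pi_ic_ie_i$. Thus $V_\pi(x)$ is a nonnegative supermartingale, and
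$$\int_0^\infty\sum_i\pi_ic_i\,\mathbb Ee_i\,dt\le V_{\pi(0)}(x(0)).\tag{A.3}$$
The choice of $p$ gives $(1-g)(\pi_i-p)\le0$, which is equivalent to
$$g\pi_i\le\frac{gp}{1-g+gp}\,c_i .$$
Hence $\int_0^\infty\sum_i\pi_i^2\mathbb Eq_i\,dt$ is at most the right side of (3). So the martingale $\bar x_\pi$ converges in $L^2$ and almost surely to a limit $x^*$ with the stated mean and variance bound.

It remains to show that $\Delta(t)\to0$. If $g\le1$, ergodicity provides infinitely many consecutive intervals on which $\tau\le1/2$, and (5) applies. If $g>1$, then $\pi_ic_i\ge\underline\pi(1-g+g\underline\pi)>0$. So (A.3) gives $\int_0^\infty\sum_l\mathbb Eq_l<\infty$. By (A.2) and ergodicity, for every $s$,
$$\limsup_{t\to\infty}D_{ij}(t)\le\int_s^\infty\sum_l\mathbb Eq_l\,dr .$$
Let $s\to\infty$. In both cases $\mathbb E\|x_i-\bar x_\pi\|^2\le\Delta\to0$, which proves (i).

*Proof of (iii).* The supermartingale $V_\pi(x)$ converges almost surely. Its limit is zero because its mean tends to zero. If $\underline\pi>0$, then $\|x_i-\bar x_\pi\|^2\le V_\pi(x)/\underline\pi\to0$ a.s.

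Now assume $g\le1$ and (6). By (5), there is $\rho<1$ with $\Delta(t)\le\rho^m\Delta(0)$ for $t\ge t_m$. The drift and diffusion coefficients of $\delta$ are bounded by a constant times $\|\delta\|$. Doob's inequality and the monotonicity of $\Delta$ give
$$\mathbb E\sup_{s\le t\le s+1}\|\delta(t)\|^2\le C\Delta(s),\tag{A.4}$$
with $C$ independent of $s$. If $\log t_m=o(m)$, then
$$\sum_{s=0}^\infty\Delta(s)\le\Delta(0)\sum_{m\ge0}(t_{m+1}+1)\rho^m<\infty .$$
So $\delta(t)\to0$ a.s. Since $\bar x_\pi\to x^*$ a.s., the proof is complete. ∎

To prove the necessity in Theorem 3.2, we build networks from finite *programs*. Label the agents $0,1,2,\dots$. Agent $0$ never listens, and $x_0=0$. A program consists of two kinds of instructions.

- A *step* $[i\leftarrow j;h]$ sets $a_{ij}=1$, and all other weights to zero, for $h$ units of time.
- A *copy* $[i\leftarrow j]$ is the idealized operation that replaces $x_i$ by $x_j$.

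Each link has a fixed intensity of the form $0$, $\sigma x$, or $\bar\sigma\|x\|v$ with $\|v\|=1$. For these intensities, each instruction acts linearly on the second moment matrix of the stacked vector $(x_1,x_2,\dots)$. We take $-K$ Hurwitz. Copies are allowed only on noise-free links, or on links with intensity $\sigma x$ when $K=kI_n$ and $k\sigma^2<2$.

**Lemma A.4.** Suppose that the links of a program contain a spanning tree rooted at $0$. Suppose also that, for some positive definite quadratic form $W$ and some $\rho>1$, the program multiplies $\mathbb EW(x_1)$ by at least $\rho$ for every square-integrable input. Then statement (c) of Theorem 3.2 fails.

**Proof:** Let $\mathcal T$ be the linear map of the program on second moment matrices. Iterating the hypothesis shows that its spectral radius is at least $\rho$.

Replace every copy by a step of length $H$, and call the resulting map $\mathcal T_H$. During such a step $x_j$ is constant and $\mathbb E\|x_i-x_j\|^2$ decays exponentially. Hence $\mathcal T_H\to\mathcal T$ as $H\to\infty$. By continuity of the spectral radius, $\mathcal T_H$ has spectral radius greater than one for large $H$.

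The matrices $xx^T$ span the symmetric matrices. So $\mathcal T_H^m(xx^T)$ is unbounded in $m$ for some deterministic $x$. Periodic repetition of the steps gives a uniformly rooted $0$–$1$ network on which $\sum_i\mathbb E\|x_i-x_0\|^2$ is unbounded. ∎

**Lemma A.5.** Let $h>0$, $A=e^{-Kh}$, $m\ge1$ and $S\subseteq\{0,\dots,m\}$. Put
$$B=\sum_{r\in S}\binom mrA^{m-r}(I-A)^r .$$
For any agents $a,b,c$, there is a program that replaces $x_c$ by $Bx_a+(I-B)x_b$. It uses $m+1$ auxiliary agents and noise-free links, each with an auxiliary endpoint. No other non-auxiliary state is changed.

**Proof:** Call the auxiliary agents and their states $y_0,\dots,y_m$. Copy $x_a$ to $y_r$ for $r\in S$, and $x_b$ to the other $y_r$. The step $[y_r\leftarrow y_{r+1};h]$ replaces $y_r$ by $Ay_r+(I-A)y_{r+1}$. For $l=m-1,\dots,0$, perform these steps in the order $r=0,\dots,l$. By the binomial recursion, the final value of $y_0$ is $\sum_r\binom mrA^{m-r}(I-A)^ry_r^{\rm initial}$. Copy it to agent $c$. ∎

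**Proof of Theorem 3.2:** Assume (a). By Lemma A.3, a uniformly rooted network is ergodic and satisfies (6) with $t_m=mN^2T$. Theorem 3.1 gives m.s. and a.s. consensus, and (5) gives exponential decay of $\Delta$. By (A.4), $\sum_se^{\lambda s}\mathbb E\sup_{[s,s+1]}\|\delta\|^2<\infty$ for small $\lambda>0$. This gives a.s. exponential decay, so (b) holds. Clearly (b) implies (c).

Assume (c). One noise-free link between two agents shows that $-K$ is Hurwitz. We exclude all such $K$ outside (a), in three cases. In each case the links used connect agent $0$ to every other agent, so Lemma A.4 applies once growth is shown.

*Case 1: $K=kI_n$ and $k\bar\sigma^2>1$.* Choose $\sigma\le\bar\sigma$ with $1<k\sigma^2<2$, and give every link the intensity $\sigma x$. Run
$$[2\leftarrow0],\qquad[2\leftarrow1;h],\qquad[1\leftarrow2].$$
The middle step multiplies $x_2-x_1$ by $Z=\exp\{-(k+k^2\sigma^2/2)h-k\sigma w(h)\}$, where $w(h)$ is the Brownian increment over the step. So the program replaces $x_1$ by $(1-Z)x_1$, with $Z$ independent of $x_1$. We have
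$$\mathbb E(1-Z)^2=1-2e^{-kh}+e^{-(2-k\sigma^2)kh},$$
which exceeds one when $(k\sigma^2-1)kh>\log2$. Thus (c) fails for $N=3$. For $N>3$, let the extra agents listen to agent $0$ at all times.

The other two cases use two facts. First, consider a step $[a\leftarrow b;1]$ with intensity $\bar\sigma\|x\|v$. The difference $z=x_a-x_b$ satisfies
$$z(1)=e^{-K}z(0)+\zeta,\qquad\zeta=\bar\sigma\int_0^1\|z(s)\|\,e^{-K(1-s)}Kv\,dw(s).$$
The term $\zeta$ has zero conditional mean given the state at the start of the step. Also $\mathbb E\|z(s)\|^2\ge\mathbb E\|e^{-Ks}z(0)\|^2\ge e^{-2\|K\|s}\mathbb E\|z(0)\|^2$. Hence, for every $B$ commuting with $K$,
$$\mathbb E\|B\zeta\|^2\ge c_0\|Bv\|^2\,\mathbb E\|z(0)\|^2,\qquad c_0=\bar\sigma^2e^{-2\|K\|}\|K^{-1}\|^{-2}>0.\tag{A.5}$$

Second, for $m=2l+1$ and $S=\{0,\dots,l\}$, the matrix in Lemma A.5 is $\beta_m(A)$. Here $\beta_m(u)$ is the probability that a majority of $m$ coins with bias $u$ show heads. As $m\to\infty$, $\beta_m(u)\to0$ for $0<u<1/2$ and $\beta_m(u)\to1$ for $1/2<u<1$. Moreover,
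$$\beta_m'(1/2)=m\binom{2l}{l}4^{-l}\to\infty .$$

*Case 2: $K$ is not diagonalizable over $\mathbb R$.* We first show that Lemma A.5 produces matrices $B$ of arbitrarily large norm.

If $K$ has a non-real eigenvalue $\lambda$, choose $h$ so that $e^{-\lambda h}$ is real and negative, and take $S=\{m\}$. Then $B=(I-A)^m$ has the eigenvalue $(1+|e^{-\lambda h}|)^m$.

Otherwise there are $\lambda>0$ and real vectors $v_1\ne0$, $v_2$ with $Kv_1=\lambda v_1$ and $Kv_2=\lambda v_2+v_1$. Choose $h$ with $e^{-\lambda h}=1/2$. Then
$$\beta_m(A)v_2=\tfrac12v_2-\tfrac h2\beta_m'(1/2)v_1,$$
which is unbounded in $m$.

Fix such a $B$ with $c_0\|B\|^2>1$, and a unit vector $v$ with $\|Bv\|=\|B\|$. Give the link $0\to1$ the intensity $\bar\sigma\|x\|v$, and leave all other links noise-free. Run $[1\leftarrow0;1]$, and then replace $x_1$ by $Bx_1+(I-B)x_0=Bx_1$. By (A.5), $\mathbb E\|x_1\|^2$ is multiplied by at least $c_0\|B\|^2>1$.

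*Case 3: $K$ is diagonalizable over $\mathbb R$ and is not scalar.* Choose $h$ so that $A$ has eigenvalues on both sides of $1/2$ and none equal to $1/2$. Then $\beta_m(A)\to P$, where $P$ is the spectral projection for the eigenvalues of $A$ above $1/2$. Both $P$ and $Q=I-P$ are nonzero and commute with $K$.

Choose unit vectors $v=Pv$ and $v'=Qv'$. Give the links $3\to2$ and $5\to4$ the intensities $\bar\sigma\|x\|v$ and $\bar\sigma\|x\|v'$, respectively. All other links are noise-free. Consider the following two sequences of operations, performed one after the other:
$$[2\leftarrow1],\quad x_3:=Px_1+Qx_0,\quad[2\leftarrow3;1],\quad x_1:=Px_2+Qx_1;$$
$$[4\leftarrow1],\quad x_5:=Px_0+Qx_1,\quad[4\leftarrow5;1],\quad x_1:=Px_1+Qx_4 .$$
In the first noisy step, $z(0)=Qx_1$ and $\zeta=P\zeta$. So the first line replaces $x_1$ by $x_1+\zeta$. By (A.5), it leaves $Qx_1$ unchanged and increases $\mathbb E\|Px_1\|^2$ by at least $c_0\mathbb E\|Qx_1\|^2$. The second line does the same with $P$ and $Q$ exchanged. Hence, for $W(x)=\|Px\|^2+\|Qx\|^2$, the two lines multiply $\mathbb EW(x_1)$ by at least $1+c_0$.

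Now replace $P,Q$ in the four assignments by $B,I-B$, where $B=\beta_m(A)$. By Lemma A.5, the result is a program. Its action on $X=\mathbb Ex_1x_1^T$ is linear in $X$, and it depends on $m$ only through $B$, continuously. The set of positive semidefinite $X$ with unit trace is compact. So, for large $m$, the program multiplies $\mathbb EW(x_1)$ by at least $1+c_0/2$.

In all three cases Lemma A.4 contradicts (c). Therefore (a) holds. ∎

**Proof of Theorem 4.1:** Each coordinate of the states solves the scalar equation, so we may take $n=1$. The equation for $\delta$ is linear, so almost surely $\delta(t)\ne0$ for all $t$. Fix $r\in(1,2)$ and put
$$U=\frac1N\sum_i\delta_i^2,\qquad Y=\frac1N\sum_i|\delta_i|^r,\qquad\varrho=\frac{U}{Y^{2/r}}\in[1,N^{2/r-1}].$$

We have $d\delta_i=-kN\delta_i\,dt+dM_i-d\bar M$, where $\bar M=\frac1N\sum_jM_j$. Also,
$$d\langle M_i\rangle=kg\sum_j(x_j-x_i)^2dt=kgN(\delta_i^2+U)\,dt .$$
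For independent noises the $M_j$ are orthogonal, and for symmetric noises $\bar M=0$. In both cases,
$$d\langle\delta_i\rangle\ge(1-1/N)^2kgN(\delta_i^2+U)\,dt .$$

The function $|y|^r$ is convex with an absolutely continuous derivative. By the Itô–Tanaka and occupation times formulas [18, Ch. VI], Itô's formula holds for it, and $\delta_i(t)\ne0$ for almost every $t$. Jensen's inequality gives $\frac1N\sum_i|\delta_i|^{r-2}\ge Y^{(r-2)/r}$. So the drift of $Y$ is at least
$$rkNY\Big[-1+\frac{(r-1)g}{2}\Big(1-\frac1N\Big)^2(1+\varrho)\Big].$$

Let $h_i=\operatorname{sgn}(\delta_i)|\delta_i|^{r-1}$, let $\bar h$ be the average of the $h_i$, and let $H=\max_i|h_i|\le(NY)^{1-1/r}$. The martingale part of $dY$ is $\frac rN\sum_i(h_i-\bar h)\,dM_i$. In the independent case, its quadratic variation has rate
$$\frac{r^2kg}{N^2}\sum_{i,j}(h_i-\bar h)^2(x_j-x_i)^2 .$$
In the symmetric case the rate is
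$$\frac{r^2kg}{N^2}\sum_{i<j}(h_i-h_j)^2(x_j-x_i)^2 .$$
Since $\sum_{i,j}(x_j-x_i)^2=2N^2U$, both rates are at most $8r^2kgH^2U\le8r^2kgN^{2-2/r}\varrho Y^2$.

It follows that the drift of $\frac1r\log Y$ is at least
$$kN\Big[-1+\frac{(r-1)g}{2}\Big(1-\frac1N\Big)^2(1+\varrho)-4rgN^{1-2/r}\varrho\Big].$$
For large $N$ the coefficient of $\varrho$ is positive, so we may replace $\varrho$ by $1$. The bracket then tends to $(r-1)g-1$ as $N\to\infty$. Choose $r$ close enough to $2$, and then $N_0$, so that the bracket is at least $g-1-\varepsilon$ for $N\ge N_0$.

The martingale part of $\log Y$ has a bounded quadratic variation rate, so it is $o(t)$ almost surely. Since $Y^{1/r}$ is a norm of $\delta$, the theorem follows. ∎

**Proof of Theorem 4.2:** Put $T_m=t_m-t_{m-1}$. The hypothesis implies that, for some $b>0$, the set $\mathcal M=\{m:T_m\ge e^{bm}\}$ is infinite. Put $\gamma=1+1/g$, and choose $0<\epsilon\le1/2$ with
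$$k(1+g/2)\epsilon<b/(4\gamma).$$

Use agents $0,1,2$, where agent $0$ never listens. During the first $\epsilon$ time units of each window $[t_{m-1},t_m)$, agents $1$ and $2$ listen to agent $0$. During the rest of the window, agent $1$ listens to no one, and agent $2$ listens to both $0$ and $1$.

After the first phase, all entries of column $0$ of $\Phi(t,t_{m-1})$ are at least $1-e^{-k\epsilon}$. The minimum of a column never decreases. Hence $\tau(\Phi(t_m,t_{m-1}))\le e^{-k\epsilon}$, and (6) holds. The network is ergodic, so Theorem 3.1 gives m.s. consensus.

Consider one coordinate, with $x_0(0)=x_2(0)=0$ and $x_1(0)=1$. In the second phase of window $m$, $x_1$ has a constant value $c_m>0$. The formula for geometric Brownian motion gives
$$\frac{\log c_m}{m}\to-k(1+g/2)\epsilon\quad\text{a.s.}\tag{A.6}$$
In this phase, $u=x_2/c_m-1/2$ is a diffusion with generator
$$\mathcal G=-2ku\,\partial_u+kg\big(u^2+\tfrac14\big)\partial_u^2 .$$
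Let $F(u)=(u^2+\frac14)^\gamma$. Since $g(\gamma-1)=1$, direct differentiation gives
$$\mathcal GF=2kg\gamma F\ge2kg\gamma\,4^{-\gamma}.$$
By Dynkin's formula, the expected time for this diffusion to reach $|u|\ge L$ is at most $CL^{2\gamma}$. This holds for $L\ge1$ and every starting point, with $C=C(k,g)$.

Take $L=T_m^{1/(4\gamma)}$. The second phase lasts at least $T_m/2$. By Markov's inequality, the probability that $|u|$ stays below $L$ throughout it is at most $2CT_m^{-1/2}$. These probabilities are summable over $\mathcal M$. By the Borel–Cantelli lemma, almost surely, for all large $m\in\mathcal M$,
$$\sup_{t_{m-1}\le t\le t_m}|x_2(t)-x_0(t)|\ge c_m\big(e^{bm/(4\gamma)}-\tfrac12\big).$$
By (A.6) and the choice of $\epsilon$, the right side tends to infinity. ∎
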